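# An iterated logarithm barrier for adaptive credible bands with Gaussian sine series priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sniekers and van der Vaart (2020) showed that credible bands from a scaled Brownian motion prior cover self-similar Hölder functions, with a width that exceeds the minimax rate by a power of $\log n$. For smoothness $\beta\in(1/2,1)$ we determine how much of this excess can be removed by a prior that does not depend on $n$ and is a mixture of centered Gaussian processes diagonal in the eigenbasis of Brownian motion. Changing only the hyperprior on the scale does not improve the rate. Soft-thresholding the eigenvalues gives bands that cover after constant inflation and have width $(\log n/n)^{\beta/(2\beta+1)}(\log\log n)^{1/(2\beta+1)}$. No prior of this type does better throughout an interval of values of $\beta$. This lower bound holds for arbitrary hyperpriors on the variances in the white noise model, and for nonincreasing variances in regression.

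*AMS (2000) subject classification.* 62G15, 62G20, 42A05.

*Keywords and phrases.* Credible band, Hierarchical Bayes, Lower bound, Self-similarity, Littlewood conjecture.

## 1 Introduction and main results

Let $\omega_j=(j-\frac12)\pi$ and $e_j(x)=\sqrt2\sin(\omega_jx)$, and write $f_j$ for the coefficients of $f:[0,1]\to\mathbb R$ in this basis. We consider fixed design regression and its white noise counterpart:

$$Y_i=f(x_{i,n})+\varepsilon_i,\qquad x_{i,n}=i/n_+,\quad n_+=n+\tfrac12,\quad i\le n,\tag{R}$$

$$X_j=\sqrt n\,f_j+Z_j,\qquad j\ge1.\tag{W}$$

The errors are independent standard normal variables. Throughout, $\beta\in(1/2,1)$. Let $\mathcal F_\beta(M,\varepsilon,\rho)$ be the set of functions of $\beta$-Hölder norm at most $M$ that are *self-similar*: for all $j$ and $m$,

$$|f_j|\le Mj^{-1/2-\beta},\qquad \sum_{j=m}^{\rho m}f_j^2\ge\varepsilon M^2m^{-2\beta}.\tag{1.1}$$

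Let $\mathcal F_\beta$ be the union of these sets over all positive $M,\varepsilon,\rho$. Fix $\eta\in(0,1)$. By a *credible band* we mean any set $\{g:\|g-\hat f_n\|_\infty\le\hat r_n\}$ of posterior mass at least $\eta$. Its center is arbitrary, and the norm is taken over all of $[0,1]$. An inflated credible band is thus again a credible band.

Sniekers and van der Vaart (2020) studied (R) with the prior $\sqrt cW$, for $W$ a Brownian motion and $c$ chosen by empirical or hierarchical Bayes. They proved that the inflated bands cover $f\in\mathcal F_\beta$ away from the boundary, with width $O_P(\sqrt{\log n}\,n^{-\beta/(2\beta+1)})$. Our range of $\beta$ is that of their hierarchical result. As they note, this width exceeds the minimax rate $(\log n/n)^{\beta/(2\beta+1)}$, because the likelihood is tied to the $L_2$-norm. We ask how far a different prior can close the gap.

A *Gaussian series mixture* is the law of

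$$g=\sum_j\sqrt{v_j}\,\xi_je_j,\qquad v=(v_j)\sim\pi,\qquad \xi_j\overset{\rm iid}\sim N(0,1).\tag{1.2}$$

Here $\pi$ is any probability measure, not depending on $n$, on the summable nonnegative sequences for which the series has continuous paths. Scaled Brownian motion corresponds to $v_j=c\,\omega_j^{-2}$. The definition also allows a random regularity, length scale or truncation point, and coefficients that are scale mixtures of normals, such as Gaussian spike-and-slab or Laplace variables.

We first show that the scale alone offers no improvement.

**Theorem 1** (Scale mixtures). *In (R) or (W), let $v_j=c\,\omega_j^{-2}$, where $c$ has any fixed distribution on $(0,\infty)$. For every $f\in\mathcal F_\beta$ there are a constant $C$ and a subsequence of sample sizes along which, with probability tending to one, every credible band has $\hat r_n\ge C^{-1}\sqrt{\log n}\,n^{-\beta/(2\beta+1)}$.*

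The proof is in Section 3. It is unchanged if the hyperprior is truncated to $[\log n/n,\,n/\log n]$, as in the paper just cited.

A second hyperparameter removes nearly all of the loss. For integers $J\ge16$ and $i\ge1$ put

$$v_j=2^{-i}\,(\omega_j^{-2}-\omega_J^{-2})_+,\qquad \pi(J,i)\propto\exp\Big(-\frac{J\log J}{(\log\log J)^2}-i\Big),\tag{1.3}$$

and define

$$r_n(\beta)=\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}(\log\log n)^{1/(2\beta+1)}.$$

We write $\Pi_n$ for the posterior distribution.

**Theorem 2** (Coverage and diameter). *Use the prior (1.3) in (R) or (W). For all $\beta\in(1/2,1)$ and $M,\varepsilon,\rho$ there is a constant $C$ such that, uniformly in $f\in\mathcal F_\beta(M,\varepsilon,\rho)$,*

$$\mathrm E_f\,\Pi_n\big(\|g-f\|_\infty>Cr_n(\beta)\big)\to0.$$

*With probability tending uniformly to one, the smallest possible radius of a credible band lies between $r_n(\beta)/C$ and $Cr_n(\beta)$, and every credible band contains $f$ after its radius is multiplied by $1+C^2$.*

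The proof is in Section 4. Our main result is that the remaining iterated logarithm cannot be removed, and that its exponent is exact.

**Theorem 3** (Lower bound). *Take any Gaussian series mixture in (W), or any one with almost surely nonincreasing $(v_j)$ in (R). Every open subinterval of $(1/2,1)$ contains a $\beta$ for which there are $f\in\mathcal F_\beta$ and $C$ with*

$$\liminf_{n\to\infty}\ \mathrm E_f\,\Pi_n\big(\|g-f\|_\infty\le\delta r_n(\beta)\big)\le C\delta^2\qquad\text{for all }\delta>0.\tag{1.4}$$

*Consequently, no credible band with $\hat r_n=o_P(r_n(\beta))$ covers $f$ with probability bounded away from zero.*

The proof occupies Sections 5–7. The variances in (1.3) are nonincreasing, so Theorems 2 and 3 match in both models. The function in Theorem 3 depends on the prior but not on $n$. We do not claim the bound for every $\beta$ or for all large $n$.

The next result, also proved in Section 4, shows that the loss disappears if the prior may use the sample size.

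**Proposition 4.** *For the $n$-dependent prior $v_j=n^{-1}(\omega_J^2/\omega_j^2-1)_+$, with $\pi(J)\propto e^{-J\log J}$ for $J\geq 16$, Theorem 2 holds with $(\log n/n)^{\beta/(2\beta+1)}$ in place of $r_n(\beta)$.*

Theorem 3 can be explained as follows. A band of nearly minimax width must discard coefficients whose signal-to-noise ratio is almost $\log n$, so shrinking a coefficient only partly is expensive in likelihood. A fixed prior that offers a gradual filter at one sample size offers a steeper one at twice that size, and the posterior prefers the latter. Repeating this comparison forces the filter to be nearly a projection, up to a fraction $(\log n)^{-c}$ of its $N$ frequencies. Such a filter amplifies the bias by $\log\log n$. Balancing $N^{-\beta}\log\log n$ against $\sqrt{N\log n/n}$ gives $r_n(\beta)$.

The barrier concerns the priors, not the statistical problem. Adaptive confidence bands under self-similarity were constructed by Giné and Nickl (2010) and Bull (2012), and Armstrong (2021) determined how their width must depend on the self-similarity constant. Wavelet spike-and-slab priors attain the minimax uniform rate (Hoffmann et al., 2015) and yield adaptive credible sets (Ray, 2017). Yoo and van der Vaart (2018) tune the prior by Lepski's method. Lower bounds are known for particular priors, such as sieve priors under pointwise loss (Arbel et al., 2013) and tree priors (Castillo and Ročková, 2021). We know of no earlier bound for all hyperpriors on $\mathcal F_\beta$, where the $L_2$ and Hölder smoothness agree. Our proof uses the test function from the solution of Littlewood's conjecture by McGehee et al. (1981), and the partial colouring method of Spencer (1985) in the form of Lovett and Meka (2015).

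Section 2 describes the posterior, and Section 8 collects the analytic tools. We abbreviate

$$L=\log n,\quad \ell=\log\log n,\quad N=(n\ell^2/L)^{1/(2\beta+1)},\quad r=r_n(\beta)=N^{-\beta}\ell=\sqrt{NL/n}.$$

Unspecified constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, which is taken large. Functions are identified with their coefficient sequences.

## 2 Posterior distribution and spread

In (W) put $\bar g=g$ and $\tau_j=nv_j$.

In (R) the vectors $n_+^{-1/2}(e_j(x_{i,n}))_i$, $j\le n$, are orthonormal. On the design, $e_l=\pm e_j$ if

$$l\in\mathcal A_j=\{j+p(2n+1),\ 2n+2-j+p(2n+1):p\ge0\},$$

and the remaining $e_l$ vanish (Sniekers and van der Vaart, 2020, Section 3). Let $\bar g\in\operatorname{span}(e_1,\dots,e_n)$ interpolate $\sqrt{n_+/n}\,g$ on the design. The data are equivalent to $X_j=\sqrt n\bar f_j+Z_j$, $j\le n$. Given $v$, the $\bar g_j$ are independent $N(0,\tau_j/n)$ variables, where $\tau_j=n_+\sum_{l\in\mathcal A_j}v_l$ for $j\le n$, and $\tau_j=0$ for $j>n$.

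The first bound in (1.1) gives

$$|\bar f_j-f_j|\lesssim n^{-1/2-\beta}+|f_j|/n,\qquad j\le n.\tag{2.1}$$

Hence $n\sum_{j\le n}(\bar f_j-f_j)^2\to0$. At a uniformly vanishing cost in total variation, we therefore assume in both models that $X_j=\mu_j+Z_j$, with $\mu_j=\sqrt nf_j$.

Put $w_j=\tau_j/(1+\tau_j)$. Given $v$ and the data, a posterior draw satisfies

$$\sqrt n\,\bar g_j=w_jX_j+\sqrt{w_j}\,\zeta_j,\tag{2.2}$$

with new independent standard normal $\zeta_j$. The posterior of $v$ is proportional to $e^{-(D+R)/2}\,d\pi$, where, for $h(\tau)=\log(1+\tau)-\tau/(1+\tau)$,

$$D=\sum_j\big[h(\tau_j)+\mu_j^2(1-w_j)\big],\qquad R=\sum_j\big[2(1-w_j)\mu_jZ_j-w_j(Z_j^2-1)\big].\tag{2.3}$$

This is the decomposition used by Sniekers and van der Vaart (2015). Note that $h(\tau_j)\ge w_j^2/2$. Below, $\Pr$ refers jointly to the data and a posterior draw $(v,g)$. Let $\|\cdot\|_*$ be the uniform norm in (W), and the maximum over the design in (R).

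**Lemma 5.** *There are numbers $\epsilon_d\to0$, as $d\to\infty$, such that if $\sum w_j\ge d$, then for every function $F$,*

$$\Pr\Big(\Big\|\sum_j\sqrt{w_j}\,\zeta_je_j-F\Big\|_*\le\tfrac14\sqrt{d\log d}\Big)\le\epsilon_d.$$

*Proof.* Absorbing an independent summand into $F$, we may assume $\sum w_j=d$. Draw $k=\lfloor d^{1/4}\rfloor$ points independently and uniformly from $[0,1]$, or from the design in (R). Let $\Sigma$ be the covariance matrix of the process at these points.

By orthogonality of the $e_j$, an off-diagonal entry has second moment $\lesssim\sum w_j^2\le d$. A diagonal entry equals $d-\sum w_j\cos(2\omega_jx)$, and the last sum also has second moment $\lesssim d$. In (R) this follows from orthogonality of the cosines on $\{i/n_+:0\le i\le2n\}$. For some choice of points, $\Sigma-dI$ thus has Frobenius norm $O(d^{3/4})$, so that $\Sigma\ge dI/2$. Anderson's inequality bounds the probability by $\Pr(\zeta_1^2\le\frac18\log d)^k\to0$. ∎

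In (W), doubling $n$ doubles every $\tau_j$. The following substitute in (R) is our only use of monotonicity.

**Lemma 6.** *In (R), let $v$ be nonincreasing with $\sum w_j\le N$, and let $\tau'_j$ correspond to sample size $2n$. Then $|\tau_j'-2\tau_j|\lesssim(N/n)(1+\tau_j)$ for $j\le2n$.*

*Proof.* Some $j_0\le n/2$ has $\tau_{j_0}\lesssim N/n$. By monotonicity,

$$\sum_{l\ge j_0}v_l\le(2n+1)\sum_{p\ge0}v_{j_0+p(2n+1)}\le2\tau_{j_0}.$$

For $l>n$, bound $v_l$ by the average of its $\lfloor n/2\rfloor$ predecessors. The sum of $v_l$ over an arithmetic progression whose first term and step exceed $n$ is then $O(N/n^2)$. So $\tau_j=n_+v_j+O(N/n)$ and $\tau'_j=(2n+\frac12)v_j+O(N/n)$ for $j\le2n$. ∎

## 3 Proof of Theorem 1

Here $\tau_j\asymp cn/j^2$, for $j\le n$ in (R). Let $N_0=n^{1/(2\beta+1)}$. If $c\gtrsim N_0^2/n$, then $\sum w_j\gtrsim N_0$. By Lemma 5 it suffices to show that the posterior concentrates on such $c$ along a subsequence. As $N_0^2/n\to0$, we may assume that $\pi(0,c]>0$ for all $c>0$.

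Because $\pi(0,2^{-k}]\to0$ while $\prod_{k\ge2}(1-k^{-2})>0$, infinitely many $c_0=2^{-k}$ satisfy $\pi(c_0/2,c_0]\ge k^{-2}\pi(0,c_0]$. For each choose $n$ with $N_0^2/n\asymp c_0$. Twice the log likelihood ratio of any $c'\in(c_0/2,c_0]$ against any $c\le\delta^4c_0$ is at least

$$\sum_j\big(w_j(c_0/2)-w_j(\delta^4c_0)\big)X_j^2-\sum_j\log\big(1+\tau_j(c_0)\big).$$

The second sum is $O(N_0)$. For small $\delta$ the weights in the first sum are nonnegative, and exceed $1/2$ for $m\le j\le\rho m$, where $m=\lceil\delta N_0\rceil$. By (1.1) the first sum is $\gtrsim\delta^{-2\beta}N_0$ with probability tending to one. For small fixed $\delta$ it follows that $\Pi_n(c\le\delta^4c_0)\le k^2e^{-N_0}\to0$. ∎

## 4 Proof of Theorem 2 and Proposition 4

*Concentration of the hyperparameters.* Put $\Lambda=D+2J\log J/(\log\log J)^2+2i$. Suppose that two hyperparameters satisfy $\Lambda'\le(1-1/L)\Lambda$. For $0<\lambda\le1/2$ the posterior mass of the unprimed one is at most $\exp(-\lambda(\Lambda-\Lambda'+R-R')/2)$. Moreover,

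$$\log \mathrm E\,e^{\lambda(R'-R)/2}\lesssim\lambda^2\sum_j(w_j-w_j')^2(\mu_j^2+1)\lesssim\lambda^2(D+D').$$

With $\lambda$ a small multiple of $1/L$, the expected mass is at most $e^{-c\Lambda/L^2}$. By (1.1), $\Lambda\gtrsim J+i+nJ^{-2\beta}\gtrsim J+i+n^{1/3}$, so the sum of these bounds tends to zero. Hence the posterior concentrates on the pairs with $(1-1/L)\Lambda\le\min\Lambda$.

*Location of these pairs.* For $J\le n$ we have $\tau_j=\kappa(t_j^{-2}-1)_+$, where $t_j=\omega_j/\omega_J$ and $\kappa=n2^{-i}\omega_J^{-2}$, with $n_+$ in place of $n$ in (R). Let $D_0$ be the part of $D$ with $j<J$. The rest of $D$ does not depend on $i$.

If $J\asymp N$, some $i\lesssim L$ gives $\kappa\in[L^2,2L^2]$, since $N^2L^2/n\to0$. For this choice, as $\beta<1$,

$$D_0\lesssim\sum_{j<J}\log(1+\kappa t_j^{-2})+\frac L\kappa\sum_{j<J}\frac{t_j^{1-2\beta}}{1-t_j}\lesssim N\ell.\tag{4.1}$$

Thus $\min\Lambda\lesssim NL/\ell^2$, and the pairs in question have $\Lambda\le\min\Lambda+O(N)$. For these the penalty forces $J\lesssim N$, and self-similarity forces $J\gtrsim N$. Comparing with (4.1) at the same $J$ gives $D_0\lesssim N\ell$.

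The indices $j\le J/2$ contribute $\gtrsim Nh(\kappa)$ to $D_0$. By (1.1) with $m=\lfloor J/(2\rho)\rfloor$ they also contribute $\gtrsim NL\ell^{-2}/(1+\kappa)$. We conclude that

$$J\asymp N,\qquad\kappa\ge1,\qquad\log\kappa\lesssim\ell.\tag{4.2}$$

*Bias.* We have $w_j=w(t_j)$, where $w$ vanishes outside $[-1,1]$ and

$$1-w(t)=\frac{t^2}{\kappa-(\kappa-1)t^2},\qquad|t|\le1.$$

For $\kappa\ge1$ the function $w$ is concave on $[-1,1]$, with $|w'(\pm1)|=2\kappa$. Integration by parts bounds its Fourier transform by a multiple of $\min(1,|y|^{-1},\kappa y^{-2})$. By (T1) of Section 8, the filter has norm $\lesssim\log(2\kappa)$ on $L_\infty$.

Let $\varphi$ be the cutoff of Section 8, and put $f^0=\sum\varphi(4t_j)f_je_j$. The Hölder condition gives $\|f-f^0\|_\infty\lesssim J^{-\beta}$. The multiplier $(1-w(t))\varphi(4t)$ vanishes at zero and is smooth uniformly in $\kappa\ge1$. Its kernel therefore has integral zero and a bounded absolute moment of order $\beta$, so the bias at $f^0$ is $O(J^{-\beta})$. Together,

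$$\Big\|\sum_j(1-w_j)f_je_j\Big\|_\infty\lesssim J^{-\beta}\log(2\kappa).\tag{4.3}$$

*Conclusion.* Under (4.2) the bias is $O(r)$, and only $O(NL)$ pairs are involved. By (T2), the Gaussian tail bound and a union bound, the two noise terms in (2.2) contribute $O(\sqrt{NL/n})=O(r)$ to $\|\bar g-f\|_\infty$, simultaneously for these pairs, with probability tending to one. In (R) we have $g=\sqrt{n/n_+}\,\bar g$. This proves the first assertion.

Since $\sum w_j\gtrsim N$ under (4.2), Lemma 5 shows that every credible band has $\hat r_n\ge r/C$. The ball of radius $Cr$ around $f$ has posterior mass above $\max(\eta,1-\eta)$, so it is a credible band and meets every other one. Hence $\|\hat f_n-f\|_\infty\le\hat r_n+Cr\le(1+C^2)\hat r_n$. This proves Theorem 2.

For Proposition 4 put $\Lambda=D+2J\log J$. For $J\le n$ we have $\kappa\in[1,2]$ and $1-w_j\le t_j^2$, whence $\Lambda\asymp J\log J+nJ^{-2\beta}$. The first step gives $J\asymp(n/L)^{1/(2\beta+1)}$. Now apply (4.3) and the concluding step. ∎

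## 5 Proof of Theorem 3: the filter is nearly a projection

Let $I_k=\{j:2^k\le\omega_j<2^{k+1}\}$ for $k\ge0$. Let $\Theta$ be the compact set of $\theta\in\{0,1\}^{\mathbb N}$ with at most $|I_k|/(k+2)^2$ zeros in each $I_k$. We look for $f$ of the form

$$f=\sum_js_j\theta_ja_je_j,\qquad a_j=\omega_j^{-1/2-\beta},\quad\theta\in\Theta,\quad s_j=\pm1.\tag{5.1}$$

Every such function satisfies (1.1) for suitable constants. In this section we choose $(\beta,\theta)$. The signs are chosen in Section 6.

Put $Q_n(B)=\int_Be^{-D/2}\,d\pi$, and define

$$\begin{aligned}V_n&=\Big\{v:\sum w_j+\sum\mu_j^2(1-w_j)^2<NL^2\Big\},\\ A_n&=\Big\{v:\sum w_j\le N,\ \sum\mu_j^2(1-w_j)^2\le9NL\Big\},\\ S_n&=\Big\{v\in A_n:\sum_{j\ge n^{1/4}}\mu_j^2w_j(1-w_j)\ge NL^{3/4}\Big\}.\end{aligned}$$

None of these depends on the signs. The set $S_n$ consists of the accurate filters that shrink gradually.

**Lemma 7.** *For $1/2<\beta_1<\beta_2<1$ there is $(\beta,\theta)\in[\beta_1,\beta_2]\times\Theta$ such that $Q_n(S_n)\le e^{-NL^{0.7}}Q_n(V_n)$ for infinitely many $n$.*

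*Proof.* Suppose not. Then every $(\beta,\theta)$ satisfies

$$Q_n(S_n)\ge e^{-NL^{0.7}}Q_n(V_n),\tag{5.2}$$

with strict inequality, for all large $n$. For fixed $n$ and $v$, all quantities in the definitions are continuous in $(\beta,\theta)$. By Fatou's lemma the left side of (5.2) is upper semicontinuous and the right side is lower semicontinuous, so (5.2) defines a closed set.

By Baire's theorem there is a single $n_0$ such that (5.2) holds for all $n\ge n_0$, all $\beta$ in some open interval, and all $\theta\in\Theta$ with a prescribed pattern on finitely many initial blocks. Fix $\beta_0$ in this interval, and let $\theta^0$ continue the pattern by ones. Put $\Phi=-2\log Q_n(V_n)\ge0$. At $(\beta_0,\theta^0)$ this is finite for large $n$. We shall move the parameters so that $\Phi$ becomes negative.

*Effect of doubling.* Let $v\in A_n$. Double every $\tau_j$, and multiply $\mu_j^2$ by a number $\gamma_j\in[0,2]$. Then $\sum h(\tau_j)$ grows by at most $\sum\log(1+w_j)\le N$, and the term $\mu_j^2(1-w_j)$ changes by

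$$\Delta_j=\mu_j^2(1-w_j)\,\frac{\gamma_j-1-w_j}{1+w_j}.\tag{5.3}$$

Thus, on passing to sample size $2n$ with these new signals, $D$ grows by at most $\sum\Delta_j+O(N)$. In (R) this remains true by Lemma 6, because $h'(\tau)\le1/(1+\tau)$ and $\sum\mu_j^2\lesssim n$. In both models $v$ belongs to the new set $V_{2n}$, provided $N$ changes by a bounded factor.

*Initial value.* Keep $(\beta_0,\theta^0)$ fixed, so that $\gamma_j=2$ and $\sum\Delta_j\le9NL$. By (5.2), doubling $n$ increases $\Phi$ by at most $O(NL)$. As $NL$ grows geometrically under doubling, $\Phi\lesssim NL$ at arbitrarily large $n$.

*Descent.* Starting from such an $n$, take $\lceil L^{1/3}\rceil$ steps. Each step doubles $n$, increases $\beta$ by $\log2/(2\log N)$, and adds zeros to $\theta$ as described below. A step changes $N$ by a factor $1+O(1/L)$. Over all steps, $N$ and $L$ therefore change by factors $1+o(1)$, and $\beta$ stays in the interval.

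Where no zero is added, $\gamma_j=2\omega_j^{-\log2/\log N}$. Consequently

$$2-\gamma_j\gtrsim1/L\ \ (\text{all }j),\qquad\gamma_j\le\sqrt2\ \ (j\ge n^{1/4}),\qquad\gamma_j-1\lesssim\ell/L\ \ (j>N/L^5).$$

For $v\in S_n$ let

$$K(v)=\{j\le N/L^5:\ \theta_j=1,\ 1-w_j>1-\gamma_j/2\}.$$

This takes at most $2^N$ values. Choose a value $K$ that carries at least a fraction $2^{-N}$ of $Q_n(S_n)$, and set $\theta_j=0$ on $K$.

The new $\theta$ is allowed. Indeed, the definition of $A_n$ gives $\sum_{j\in K}\mu_j^2\lesssim NL^3$, whereas $\mu_j^2\gtrsim L\ell^{-2}(N/2^k)^2$ on $K\cap I_k$. Hence $|K\cap I_k|\lesssim2^k\ell^2L^{-3}$. Over all steps we add $o(2^k/L^2)$ zeros to $I_k$, and only for $k\lesssim L$. So $\theta$ stays in $\Theta$, and its prescribed initial pattern is untouched.

Now let $K(v)=K$. There are three cases.

- For $j\in K$, the change is $\Delta_j=-\mu_j^2(1-w_j)$.
- For the other $j\le N/L^5$ with $\theta_j=1$, the numerator in (5.3) is at most $-(1-\gamma_j/2)$.
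- For $j>N/L^5$, write the numerator as $(\gamma_j-1)(1-w_j)-(2-\gamma_j)w_j$.

In each case

$$\Delta_j\le C\frac\ell L\,\mu_j^2(1-w_j)^2-\frac{2-\gamma_j}4\,\mu_j^2w_j(1-w_j).$$

Since $v\in S_n$, we get $\sum\Delta_j\le O(N\ell)-cNL^{3/4}$. By (5.2), one step changes $\Phi$ by at most

$$2NL^{0.7}+O(N\ell)-cNL^{3/4}\le-\tfrac c2NL^{3/4}.$$

The total decrease is $\gtrsim NL^{13/12}$, which exceeds the initial value $O(NL)$. This is a contradiction. ∎

Fix $(\beta,\theta)$ as in Lemma 7, and let $\mathcal N$ be the corresponding infinite set of sample sizes. Define

$$u_j=s_j(f_j-\bar g_j).$$

The posterior of $v$ depends only on the $X_j^2$, and the law of $(s_jX_j)$ is free of $s$. By (2.2), *the joint law of $(v,u)$ does not depend on the signs.*

Put $m=L^{1/5}$. Call $u$ *sharp* if there is a set $B\subset\{j\le4N\}$ with

$$|B|\ge N,\qquad\sum_{j\le4N}\big(u_j/a_j-1_B(j)\big)^2\le N/m.\tag{5.4}$$

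**Proposition 8.** *Along $\mathcal N$, $\ \Pr\big(\sum w_j\le N,\ \|u\|_2\le r,\ u\text{ is not sharp}\big)\to0$.*

*Proof.* Take all $s_j=1$, so that $\sqrt nu_j=(1-w_j)\mu_j-w_jZ_j-\sqrt{w_j}\zeta_j$. Put $N_1=NL^{1/3}$, and note that $\sum_{j>N_1}\mu_j^2\lesssim NL^{2/3}$. Outside an event of vanishing probability, $\sum w_j\le N$ implies

$$\sum w_j\zeta_j^2\le NL,\qquad\sum_{j\le N_1}Z_j^2\le2N_1,\qquad\sum_{j\le4N}(Z_j^2+\zeta_j^2)\le9N.\tag{5.5}$$

If also $\|u\|_2\le r$, then $\|(1-w)\mu-wZ\|_2\le2\sqrt{NL}$. Treating $j\le N_1$ and $j>N_1$ separately gives $\|(1-w)\mu\|_2\le3\sqrt{NL}$. Thus $v\in A_n$ and $\sum w_j^2Z_j^2\le25NL$.

Let $S_n'$ be the set of $v\in S_n$ that satisfy the last inequality. We show that its posterior mass vanishes. On $S_n'$, the middle bound of (5.5) and the Cauchy–Schwarz inequality give $-R/2\le O(NL^{2/3})+U$, where

$$U=\sum_{j>N_1}\Big[\tfrac12\big(w_j-w_j^2/L\big)Z_j^2-(1-w_j)\mu_jZ_j\Big].$$

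For $w\in[0,1]$ we have $-\log(1-w+w^2/L)\le2w\log(4L)$. Gaussian integration therefore gives, for fixed $v\in A_n$,

$$\log \mathrm E\,e^U\le\sum_{j>N_1}\big[w_j\log(4L)+\mu_j^2/2\big]\lesssim NL^{2/3}.$$

By Fubini's theorem and Markov's inequality, with probability tending to one,

$$\int_{S_n'}e^{-(D+R)/2}\,d\pi\le e^{CNL^{2/3}}Q_n(S_n).$$

We may assume $Q_n(V_n)>0$, since otherwise $\pi(S_n)=0$. On $V_n$ we have $\mathrm ER^2\lesssim NL^2$, so the $Q_n$-average of $R$ over $V_n$ is $o_P(N)$. By Jensen's inequality, the normalising constant of the posterior is at least $e^{-N}Q_n(V_n)$ with probability tending to one. As $2/3<0.7$, Lemma 7 gives $\Pi_n(S_n')\to0$ in probability.

It remains to consider $v\in A_n\setminus S_n$. Take $B=\{j\le4N:\theta_j=1,\ w_j\le1/2\}$. At most $2N$ weights exceed $1/2$, and $\theta$ has $o(N)$ zeros up to $4N$, so $|B|\ge N$. For $j\le4N$ we have $na_j^2\gtrsim L/\ell^2$ and

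$$\big(\theta_j(1-w_j)-1_B(j)\big)^2\le\theta_jw_j(1-w_j).$$

By (5.5) and $v\notin S_n$, the sum in (5.4) is $\lesssim n^{1/4}+N\ell^2L^{-1/4}=o(N/m)$. ∎

## 6 Proof of Theorem 3: choice of the signs

The set $B$ in (5.4) is random and need not be an interval. We need one choice of signs that makes $f$ Hölder and gives a large error for most of the sets that occur.

Define $k_0,k_1$ by $2^{k_0}\le N/L<2^{k_0+1}$ and $2^{k_1-1}<4\pi N\le2^{k_1}$. Put $\mathcal K=\{k_0-1,\dots,k_1+1\}$ and $I=\bigcup_{k\in\mathcal K}I_k$. Note that $|\mathcal K|\lesssim\ell$ and that $k\asymp L$ on $\mathcal K$. Let $P$ be the multiplier

$$p_j=\varphi(2^{-k_1}\omega_j)-\varphi(2^{-k_0}\omega_j).$$

By (T1) it is bounded on $L_\infty$, uniformly in $n$.

Call a function *regular* if it equals $\sum_{k\in\mathcal K}F_k$, where $F_k$ has frequencies at most $2^{k+1}$ and $\|F_k\|_\infty\lesssim2^{-k\beta}$.

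**Proposition 9.** *There are $c_0,C>0$ with the following property. For any law of $u$ there are signs $(s_j)_{j\in I}$ such that $\sum_{j\in I}s_j\theta_ja_je_j$ is regular and, for all $\delta\le1$,*

$$\Pr\Big(u\text{ is sharp},\ \|u\|_2\le\delta r,\ \Big\|\sum_jp_js_ju_je_j\Big\|_\infty\le c_0r\Big)\le C\delta^2+o(1).$$

*The $o(1)$ term is uniform in the law of $u$.*

*Proof.* We first construct random coefficients in $[-1,1]$, and then round them to signs.

*Step 1: random coefficients.* Let $\chi$ be smooth and odd, with $|\chi|\le1$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le1/2$. Let $T_k$ be the multiplier $\psi(2^{-k}\omega_j)$, with $\psi$ as in Section 8. For $z$ in $\mathbb H=\operatorname{span}\{e_j:p_j\neq0\}$ define

$$y(z)=\sum_{k=k_0}^{k_1+1}2^{k/2}\,T_k\big[\chi(2^{-k/2}T_kz)\big],\qquad b_j(z)=\chi(y_j(z)).$$

The first truncation acts on function values and the second on coefficients. The operator $\sum_kT_k^2$ is at most the identity, and equals it on $\mathbb H$. Hence $y$ and $b$ are 1-Lipschitz for the $L_2$-norm. Both are odd and have coefficients supported in $I$. By (T1), $\sum a_jy_je_j$ is regular for every $z$.

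Let $\Gamma$ be $\ell^{-1}$ times a standard normal vector in $\mathbb H$, and take $z=\Gamma$. For $k\in\mathcal K$ and $x\in[0,1]$ consider the centered variable

$$\Psi_k(x)=\sum_{j\in I_k}a_j\big(y_j-\theta_j\chi(y_j)\big)e_j(x).$$

Since $|1-\theta_j\chi'(t)|\le1-\theta_j+(4|t|-1)_+$, its gradient has norm

$$\lesssim2^{-k(1/2+\beta)}\Big(2^{k/2}/k+\big\|\big((4|y_j|-1)_+\big)_{j\in I_k}\big\|_2\Big).$$

Each $y_j$ is a centered $\ell^{-1}$-Lipschitz function of a standard normal vector. The last norm therefore has mean $\lesssim2^{k/2}e^{-c\ell^2}$. It is also 4-Lipschitz, so by (T3) its $k$th moment norm is $\lesssim2^{k/2}/k$. A second use of (T3) gives $(\mathrm E|\Psi_k(x)|^k)^{1/k}\lesssim2^{-k\beta}k^{-1/2}$.

Maximising over the $O(2^k)$ grid points of (T2) costs a constant factor, so $\mathrm E\|\Psi_k\|_\infty\lesssim2^{-k\beta}k^{-1/2}$. By Markov's inequality, $\sum\theta_ja_jb_j(\Gamma)e_j$ is regular with probability $1-O(\ell/\sqrt L)$.

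*Step 2: every sharp error has a peak.* We claim that, uniformly over fixed sharp $u$ with $\|u\|_2\le r$,

$$\Pr\Big(\Big\|\sum_jp_jb_j(\Gamma)u_je_j\Big\|_\infty>2c_0r\Big)\to1.\tag{6.1}$$

The proof plants a suitable function in $\Gamma$ at a random location. This cannot be detected, by a second moment argument of the kind used by Ingster (1993).

Apply Lemma 10 to the set $B$ of (5.4), obtaining $G$. Let $q_j=\operatorname{Re}\hat G(j)$, except that values exceeding $N^{-3/4}$ in modulus are replaced by zero. The deleted values have absolute sum at most $N^{3/4}m/N\le1$. So $\sum_Bq_j\gtrsim\ell$ and $\|q\|_2^2\le m/N$, and $q_j=0$ for $j>4N$. For a small constant $c_1$ put

$$H_x=c_1N^{-\beta}\sum_{j\ge1}p_jq_ja_j^{-1}e_j(x)\,e_j.$$

Its coefficients are $O(N^{-1/4})$, and $\|H_x\|_2^2\lesssim m$.

The function $\sum_{j\in\mathbb Z}\operatorname{Re}\hat G(j)e^{\mathrm i\omega_jt}$ is bounded by one. Apply (T1) to it, with the multiplier $1_{\omega>0}\,\omega^{1/2+\beta}\psi(2^{-k}\omega)$ followed by $P$. Using $e_j(x)e_j(t)=\cos\omega_j(x-t)-\cos\omega_j(x+t)$ and the bound on the deleted values, we obtain for small $c_1$ and $k\in\mathcal K$

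$$\|T_kH_x\|_\infty\le Cc_1N^{-\beta}2^{k(1/2+\beta)}\le\tfrac14\,2^{k/2}.\tag{6.2}$$

Let $x,x'$ be uniform on $[0,1]$, independent of each other and of $\Gamma$. Orthogonality gives $\mathrm E\langle H_x,H_{x'}\rangle^2\lesssim mN^{-1/2}$. The $\chi^2$-divergence of the law of $\Gamma+H_x$ from that of $\Gamma$ is

$$\mathrm E\exp\big(\ell^2\langle H_x,H_{x'}\rangle\big)-1\lesssim e^{C\ell^2m}\,\ell^2\sqrt m\,N^{-1/4}\to0.$$

It therefore suffices to prove (6.1) with $\Gamma+H_x$ in place of $\Gamma$.

Fix $x$ and write $H=H_x$. For $t\in[0,1]$,

$$\frac d{dt}y(\Gamma+tH)-H=\sum_kT_k\Big[\big(\chi'(2^{-k/2}T_k(\Gamma+tH))-1\big)T_kH\Big].$$

By (6.2) the factor $\chi'-1$ vanishes unless $|2^{-k/2}T_k\Gamma|>1/4$. At any given point this has probability $O(e^{-c\ell^2})$. So the displayed function has expected squared norm $O(me^{-c\ell^2})=o(1)$.

As $\mathrm Ey(\Gamma)=0$, every coefficient of $y(\Gamma+tH)$ has mean $o(1)$. By (T3) it exceeds $1/2$ in modulus with probability $O(e^{-c\ell^2})$. The chain rule now gives $\mathrm E\|\frac d{dt}b(\Gamma+tH)-H\|_2^2=o(1)$. Integrating over $t$,

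$$\|\mathrm E\,b(\Gamma+H)-H\|_2=o(1).$$

The vector $V=(p_ju_je_j(x))_j$ has norm at most $\sqrt2r$, so $\langle b(\Gamma+H),V\rangle$ has standard deviation $O(r/\ell)$. Up to $o_P(r)$ it therefore equals

$$\langle H_x,V\rangle=c_1N^{-\beta}\sum_{j\le4N}p_j^2q_j\,\frac{u_j}{a_j}\,\big(1-\cos2\omega_jx\big).$$

The cosine part of the sum has norm $O(N^{-1/4})$ in $L_2(dx)$. In the other part, replacing $u_j/a_j$ by $1_B(j)$ costs at most one, by (5.4). Next replacing $p_j$ by one costs $o(1)$, since this affects $O(N/L)$ indices. What remains is $\sum_Bq_j\gtrsim\ell$. Since $N^{-\beta}\ell=r$, this proves (6.1) for some $c_0>0$.

*Step 3: rounding.* By Fubini's theorem we can fix a realisation $b=b(\Gamma)$ with two properties. First, $\sum\theta_ja_jb_je_j$ is regular. Second, the sharp $u$ with $\|u\|_2\le r$ that violate the inequality in (6.1) have probability $o(1)$.

For the other sharp $u$ with $\|u\|_2\le r$, choose measurably a rational point $x(u)$ such that $V=(p_ju_je_j(x(u)))_{j\in I}$ has $|\langle b,V\rangle|>2c_0r$. Let $\Sigma$ be the expectation of $VV^T/\|u\|_2^2$ over these $u$. Its trace is at most two.

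Apply Lemma 12 with $d_j=\theta_ja_j2^{k(1/2+\beta)}$ on $I_k$. The resulting signs preserve regularity, and $(s-b)^T\Sigma(s-b)\lesssim1$. By Chebyshev's inequality, the event that $\|u\|_2\le\delta r$ and $|\langle s-b,V\rangle|>c_0r$ has probability $O(\delta^2)$. For the remaining $u$ with $\|u\|_2\le\delta r$ we have $|\langle s,V\rangle|>c_0r$, as required. ∎

## 7 Proof of Theorem 3: conclusion

Choose $(\beta,\theta)$ by Lemma 7, with $\beta$ in the given interval. Thin $\mathcal N$ so that the sets $\mathcal K$ for different $n$ are disjoint. For each $n\in\mathcal N$ choose the signs on $I$ by Proposition 9. These choices do not interfere, because the law of $u$ is free of the signs. On every other block use Lemma 12 with the same $d_j$, and with $b=0$ and $\Sigma=0$.

The function (5.1) is then $\sum_{k\ge0}F_k$, where $F_k$ has frequencies at most $2^{k+1}$ and $\|F_k\|_\infty\lesssim2^{-k\beta}$. By (T2),

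$$|f(x)-f(x')|\lesssim\sum_k2^{-k\beta}\min(1,2^k|x-x'|)\lesssim|x-x'|^\beta.$$

Hence $f\in\mathcal F_\beta$.

Fix a small $\delta$. For large $n$, the event $\|g-f\|_\infty\le\delta r$ implies

$$\|\bar g-f\|_*\le2\delta r,\qquad\|u\|_2\le2\delta r,\qquad\|P(f-\bar g)\|_\infty\lesssim\delta r.\tag{7.1}$$

In (W) this is immediate. In (R) the first bound follows from the definition of $\bar g$. By (2.1), both $\|\bar f-f\|_2$ and $\|P(\bar f-f)\|_\infty$ are $O(n^{-\beta})=o(r)$. The second bound then follows from Parseval's identity on the design. For the third, write

$$P(\bar f-\bar g)(x)=\frac1{n_+}\sum_i(\bar f-\bar g)(x_{i,n})\sum_jp_je_j(x)e_j(x_{i,n}).$$

The kernel $\sum_jp_je_j(x)e_j(\cdot)$ has bounded $L_1$-norm by (T1), and total variation $O(N)$ by (T2). The Riemann sums of its absolute value are thus bounded, which proves (7.1).

By Lemma 5 with $d=N$, the first bound in (7.1) implies $\sum w_j\le N$, outside an event of vanishing probability. By Proposition 8 and the second bound, $u$ is then sharp, again outside such an event. The third bound gives $\|\sum p_js_ju_je_j\|_\infty\le c_0r$ if $\delta$ is small. Proposition 9 now yields (1.4) for small $\delta$, and enlarging $C$ gives it for all $\delta$.

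Finally, suppose that a credible band covers $f$ and has $2\hat r_n\le\delta r$. It is then contained in the ball in (1.4), which therefore has posterior mass at least $\eta$. If $\hat r_n=o_P(r)$, the lower limit of the coverage probability is thus at most $C\delta^2/\eta$ for every $\delta>0$, and so is zero. ∎

## 8 Technical results

Fix a smooth even function $\varphi$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $\varphi(t)-\varphi(2t)=\psi(t)^2$ for a smooth even $\psi$. We use three standard facts.

**(T1)** If $\Xi$ has an integrable inverse Fourier transform $\check\Xi$, then the multiplier $\Xi(\omega/\Omega)$ acts on bounded periodic functions by convolution with $\Omega\check\Xi(\Omega\,\cdot)$. Its norm on $L_\infty$ is at most $\|\check\Xi\|_1$. Functions on $[0,1]$ are extended to be odd about $0$ and even about $1$, so for even $\Xi$ this is the map $e_j\mapsto\Xi(\omega_j/\Omega)e_j$. The extension of $f\in\mathcal F_\beta$ is $\beta$-Hölder, because (1.1) forces $f(0)=0$.

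**(T2)** (Bernstein.) A trigonometric polynomial $F$ with frequencies at most $\Omega$ satisfies $\|F'\|_p\le\Omega\|F\|_p$ for $p=1,\infty$. In particular, $\|F\|_\infty$ is at most twice the maximum of $|F|$ on a grid of $O(\Omega)$ points.

**(T3)** (Gaussian concentration; see Pisier, 1986.) A Lipschitz function $F$ of a standard normal vector satisfies $\Pr(|F-\mathrm EF|>t)\le2\exp(-ct^2/\operatorname{Lip}(F)^2)$. For $q\ge1$ it also satisfies $(\mathrm E|F-\mathrm EF|^q)^{1/q}\lesssim\sqrt q\,(\mathrm E\|\nabla F\|_2^q)^{1/q}$.

The next lemma is the construction of McGehee et al. (1981), started from a large first group in order to control the $L_2$-norm.

**Lemma 10.** *Let $m\le N$ be sufficiently large, and let $B$ be a finite set of at least $N$ positive integers. There is a function $G$ on the circle with $\hat G(j)=0$ for $j>\max B$ and*

$$\|G\|_\infty\le1,\qquad\sum_j|\hat G(j)|^2\le m/N,\qquad\operatorname{Re}\sum_{j\in B}\hat G(j)\gtrsim\log m.$$

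*Proof.* Starting from the left, take consecutive groups $B_0,\dots,B_k$ in $B$ of sizes $4^l\lceil N/m\rceil$, with $k\asymp\log m$. Put $\phi_l=|B_l|^{-1}\sum_{j\in B_l}e^{\mathrm ijt}$. Let $\eta_l$ have real part $|\phi_l|/4$, real mean, and spectrum in $(-\infty,0]$. Then $\|\eta_l\|_2\le\frac{\sqrt2}4|B_l|^{-1/2}$. Define

$$G=\tfrac15\sum_{l=0}^k\phi_l\exp\Big(-\sum_{l'>l}\eta_{l'}\Big).$$

Induction on $k$, using $e^{-t/4}+t/5\le1$ on $[0,1]$, gives $|G|\le1$. Also $\|G\|_2\le\frac15\sum|B_l|^{-1/2}\le\sqrt{m/N}$.

The $l$th summand has spectrum in $(-\infty,\max B_l]$, which contains at most $\frac43|B_l|$ points of $B$. Since $|e^{-z}-1|\le|z|$ for $\operatorname{Re}z\ge0$, this summand is within $\frac{\sqrt2}4|B_l|^{-1/2}$ of $\phi_l$ in $L_2$. By the Cauchy–Schwarz inequality, the sum of its coefficients over $B$ is within $1/2$ of one. ∎

**Lemma 11** (Lovett and Meka, 2015; Theorem 4 of arXiv:1203.5747). *Let $z\in[-1,1]^t$, let $\nu_i\in\mathbb R^t$ be finitely many vectors, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le t/16$. There is $z'\in[-1,1]^t$, with at least $t/2$ coordinates equal to $\pm1$, such that $|\langle z'-z,\nu_i\rangle|\le\lambda_i\|\nu_i\|_2$ for all $i$.*

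The cited statement gives coordinates arbitrarily close to $\pm1$, and the version above follows by compactness.

**Lemma 12.** *Let $I$ be a finite union of blocks $I_k$, let $b,d\in[-1,1]^I$, and let $\Sigma$ be a positive semidefinite matrix indexed by $I$. There is $s\in\{-1,1\}^I$ such that, with universal constants,*

$$(s-b)^T\Sigma(s-b)\lesssim\operatorname{tr}\Sigma,\qquad\Big\|\sum_{j\in I_k}(s_j-b_j)d_je_j\Big\|_\infty\lesssim2^{k/2}\quad\text{for every }I_k\subset I.$$

*Proof.* Order each block by decreasing $\Sigma_{jj}$, and cut it into groups of sizes $1,2,4,\dots$, the last possibly incomplete. Comparing each group $E$ with its predecessor gives

$$\sum_E|E|\max_{j\in E}\Sigma_{jj}\le3\operatorname{tr}\Sigma.\tag{8.1}$$

For each block take a grid as in (T2), with $n_k\asymp2^k$ points and $n_k\ge|I_k|$.

Start from $z=b$. Suppose that in some group of $I_k$ the set $T$ of coordinates with $|z_j|<1$ has size $t\ge32$. Apply Lemma 11 on $T$ with the following vectors:

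- $(d_je_j(x))_{j\in T}$ for each grid point $x$, with threshold $4\sqrt{\log(64n_k/t)}$;
- an orthonormal eigenbasis of $\Sigma_{TT}$, with threshold $4\sqrt{\log64}$;
- the restriction of $\Sigma(z-b)$ to $T$, with threshold zero.

The hypothesis holds because $t/64+t/64+1\le t/16$. The increment is $\Sigma$-orthogonal to $z-b$, so it raises $(z-b)^T\Sigma(z-b)$ by $O(\operatorname{tr}\Sigma_{TT})$. It changes the block polynomial by $O(\sqrt{t\log(64n_k/t)})$ in uniform norm, and it at least halves $t$.

Repeat until no such group remains. By (8.1) the quadratic form is then $O(\operatorname{tr}\Sigma)$. Summing geometrically over steps and groups, the polynomial of block $k$ is $O(2^{k/2})$. Each block has only $O(k+1)$ fractional coordinates left. Round these independently to signs, preserving their means. This adds $O(k+1)$ to the polynomial, and at most $\operatorname{tr}\Sigma$ to the expected quadratic form. Some outcome therefore satisfies both bounds. ∎

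## References

- ARBEL, J., GAYRAUD, G. and ROUSSEAU, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* **40**, 549–570.
- ARMSTRONG, T.B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli* **27**, 1348–1370.
- BULL, A.D. (2012). Honest adaptive confidence bands and self-similar functions. *Electron. J. Statist.* **6**, 1490–1516.
- CASTILLO, I. and ROČKOVÁ, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* **49**, 3482–3509.
- GINÉ, E. and NICKL, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122–1170.
- HOFFMANN, M., ROUSSEAU, J. and SCHMIDT-HIEBER, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43**, 2259–2295.
- INGSTER, YU.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2**.
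- LOVETT, S. and MEKA, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44**, 1573–1582.
- MCGEHEE, O.C., PIGNO, L. and SMITH, B. (1981). Hardy's inequality and the $L^1$ norm of exponential sums. *Ann. of Math.* **113**, 613–618.
- PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. **1206**, 167–241. Springer.
- RAY, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45**, 2511–2536.
- SNIEKERS, S. and VAN DER VAART, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Statist.* **9**, 2475–2527.
- SNIEKERS, S. and VAN DER VAART, A. (2020). Adaptive Bayesian credible bands in regression with a Gaussian process prior. *Sankhyā A* **82**, 386–425.
- SPENCER, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289**, 679–706.
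- YOO, W.W. and VAN DER VAART, A.W. (2018). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.
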